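# ACCELERATION AS SEQUENTIAL APPROXIMATION: OPTIMAL DETERMINISTIC QUERIES FOR HIGH-DIMENSIONAL SMOOTH STRONGLY CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Momentum methods are often seen as an exception to the principle that an optimization algorithm minimizes a sequence of surrogates. We derive them from that principle for $L$-smooth, $\mu$-strongly convex functions. Given any finite nonempty set of values and gradients, consider the radius of the set of points that could still be the minimizer. If the dimension is at least twice the total number of queries, the best next query multiplies this radius by exactly $1-\sqrt{\mu/L}$ in the worst case, whatever the data. While the radius is positive, the best queries are precisely the minimizers of surrogates of curvature $\sqrt{\mu L}$ built from a best pair of upper and lower quadratic models. This greedy rule is therefore minimax optimal for the distance to the minimizer, among deterministic methods, from every history and for every budget. In the same setting, any query that guarantees substantially more progress than gradient descent is close to a momentum step with a gradient correction. Finally, minimizing the tightest upper bound or the tightest lower bound does not accelerate in the dimension-free worst case.

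## 1 INTRODUCTION

Gradient descent, Newton's method and the cutting-plane method each build a model of the objective and move to its minimizer. Nesterov's accelerated gradient method (NAG) is not usually explained this way. The paper *Revisiting High-Resolution ODEs for Faster Convergence Rates*, cited below as (RHR), names this missing explanation as the main reason why acceleration seems mysterious. It then turns to differential equations and shows that many momentum methods discretize one high-resolution model,

$$\dot X_t=-m\nabla f(X_t)-n(X_t-V_t),\qquad \dot V_t=-p\nabla f(X_t)-q(V_t-X_t).\qquad\text{(GM}^2\text{-ODE)}$$

This leaves the original question open. It also raises a second one: why should accelerated methods have this form?

Our main contribution is an exact one-step law that addresses both. Let $R(\mathcal H)$ be the radius of the set of possible minimizers given a nonempty history $\mathcal H$ of oracle answers. For smooth strongly convex functions with condition number $\kappa$, in sufficiently high dimension, we prove

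$$\min_{\text{next query}}\ \max_{\text{consistent answer}}\ R(\text{extended history})=\Big(1-\frac1{\sqrt\kappa}\Big)R(\mathcal H)\quad\text{for every }\mathcal H. \tag{1}$$

When $R(\mathcal H)>0$, the minimum is attained exactly at the minimizers of explicit quadratic surrogates (Section 4.1). Since the factor in (1) does not depend on the history, a deterministic method gains nothing in worst-case distance by planning ahead. We also show that, for large $\kappa$, every deterministic accelerated method can be forced to take many steps that approximately follow the first equation of (GM²-ODE) (Section 4.2). The two classical surrogates fail to accelerate even with unlimited memory (Section 5.1).

The factor $1-1/\sqrt\kappa$ is already known to be the optimal asymptotic rate (Van Scoy et al., 2018; Drori & Taylor, 2022). To our knowledge, the one-step law for arbitrary histories, the description of all optimal and all accelerating queries, and the lower bound for the tight cutting-plane method are new.

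**Problem template and notation.** Let $0<\mu<L$, and let $\mathcal F$ be the class of $L$-smooth, $\mu$-strongly convex functions on $\mathbb R^d$. We write $x^*$ for the minimizer, $f^*=f(x^*)$, and

$$\kappa=L/\mu,\qquad \theta=1/\sqrt\kappa,\qquad \rho=1-\theta,\qquad \nu=\mu L/(L-\mu).$$

A *history* $\mathcal H$ is a list of $k\ge1$ observations $(x_i,f(x_i),\nabla f(x_i))$ of some $f\in\mathcal F$ at arbitrary points. A function in $\mathcal F$ is *consistent* if it produces these observations. A method knows $\mu$, $L$ and the history, and nothing else about $f$.

## 2 RELATED WORK

Su et al. (2016) modeled NAG by an ODE. Shi et al. (2021) added the high-resolution terms that separate it from the heavy-ball method, and (RHR) unified these models. The continuous-time rate that appears in Section 3.2 is known (Aujol et al., 2022; Dobson et al., 2023).

Several explanations of acceleration combine upper and lower models (Nesterov, 2003; Allen-Zhu & Orecchia, 2017; Ahn & Sra, 2022). Closest to our algorithm are geometric descent (Bubeck et al., 2015) and optimal quadratic averaging (Drusvyatskiy et al., 2018). They use line searches to shrink the squared radius of a ball around $x^*$ by the factor $\rho$. We borrow their ideas of localizing and averaging, and obtain $\rho^2$ with one query.

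The triple momentum method (TM) of Van Scoy et al. (2018) has rate $\rho$. Taylor & Drori (2023) gave a time-varying method that is exactly optimal under a bound on the initial distance, matching a lower bound of Drori & Taylor (2022). Our Lemma 4.1 is a form of the TM analysis. Our hard functions adapt the construction of Drori and Taylor and use the interpolation theory of Taylor et al. (2017).

The radius of information is a classical notion (Traub et al., 1988), as is the distinction between one-step optimal and sequentially optimal algorithms (Sukharev, 1992). Grimmer et al. (2024) gave a method for smooth convex minimization that remains minimax optimal along its own histories. A recent preprint (arXiv:2612.28443) develops that line for arbitrary histories through second-order cone programming. We treat the strongly convex distance problem, where the value has the product form (1) and all optimal queries can be identified.

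Lastly, the cutting-plane method of Kelley (1960) can be very slow on nonsmooth functions (Nesterov, 2003). Florea & Nesterov (2024) studied the tightest lower model of a smooth convex function and used it inside accelerated schemes. We study what happens when the tightest lower model is simply minimized.

## 3 CONTINUOUS-TIME ANALYSIS

We first construct a Lyapunov function that can be computed from the data. It serves in both continuous and discrete time.

### 3.1 CONSTRUCTION OF THE LYAPUNOV FUNCTION

An *upper model* and a *lower model* are quadratics

$$U(x)=a+\tfrac L2\|x-u\|^2,\qquad W(x)=b+\tfrac\mu2\|x-w\|^2.$$

Observation $i$ defines the models $U_i,W_i$ that are tangent to $f$ at $x_i$. They satisfy $W_i\le f\le U_i$, and their centers are $u_i=x_i-\nabla f(x_i)/L$ and $w_i=x_i-\nabla f(x_i)/\mu$. To any models we associate

$$\hat U(x)=a-\tfrac\nu2\|x-u\|^2,\qquad \hat W(x)=b+\tfrac\nu2\|x-w\|^2 .$$

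Minimizing the quadratic $U-W$ gives

$$D(U,W):=\min_x\,(U-W)(x)=a-b-\tfrac\nu2\|u-w\|^2=\hat U(w)-b=a-\hat W(u). \tag{2}$$

A *mixture* of upper models $U_j$ is the upper model $U$ for which $\hat U$ is a given convex combination of the $\hat U_j$. Its center is the same combination of the $u_j$. Lower models are mixed likewise. By (2), $D$ is affine in each set of mixing weights.

A *pair* for $\mathcal H$ consists of a mixture $U$ of its upper models and a mixture $W$ of its lower models. Its center $v$ and radius $r$ are given by

$$\hat U(x)-\hat W(x)=\nu\big(r^2-\|x-v\|^2\big),\qquad v=\frac{u+w}2,\qquad r^2=\frac{D(U,W)}\nu+\frac{\|u-w\|^2}4. \tag{3}$$

Formally, we define $R(\mathcal H)$ as the smallest radius of a pair, and call a pair *optimal* if it attains it. Finding one is a convex quadratic program in $2k$ weights. The next theorem justifies the geometric description in Section 1.

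**Theorem 3.1** (Radius of a History). *Let $\mathcal H$ have $k$ observations, $R=R(\mathcal H)$, and $\Delta=\min_j\hat U_j-\max_i\hat W_i$.*

*(a) Every pair satisfies $W\le f\le U$ for every consistent $f$. The minimizers of consistent functions form exactly the set $\{\Delta\ge0\}$, which lies in the ball of radius $r$ about $v$ for every pair.*

*(b) $\Delta$ has a unique maximizer $v_{\mathcal H}$, and $\Delta(v_{\mathcal H})=\nu R^2$. A pair is optimal if and only if its center is $v_{\mathcal H}$ and it mixes only models that are active in $\Delta$ at that point.*

*(c) If $d\ge2k$, there is a unit vector $e$ such that both $v_{\mathcal H}+Re$ and $v_{\mathcal H}-Re$ minimize consistent functions.*

The proof is in Appendix A.2.

### 3.2 EXACT DECAY ALONG THE ODE

In the limit $L=\infty$ we have $\nu=\mu$, and the upper model at $X$ has $u=X$ and $a=f(X)$. One member of (GM²-ODE) then has a direct meaning: it averages lower models, and $V_t$ is the center of the resulting ball.

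**Proposition 3.2** (Continuous Decay). *Let $f$ be continuously differentiable and $\mu$-strongly convex, with tangent lower model $W_X$ at $X$. Let $(X_t,V_t)$ solve (GM²-ODE) with $q>0$, $m=0$, $n=2q$, $p=q/\mu$ and $V_0=X_0-\nabla f(X_0)/(2\mu)$. Define $W^t$ by $\partial_tW^t=2q(W_{X_t}-W^t)$ and $W^0=W_{X_0}$, and let $w_t$ be its center. Then $V_t=(X_t+w_t)/2$, and*

$$r_t^2:=\frac{f(X_t)-W^t(X_t)}\mu+\frac{\|X_t-w_t\|^2}4\quad\text{satisfies}\quad \|V_t-x^*\|\le r_t=e^{-qt}r_0 .$$

See Appendix A.3. Rescaling time changes $q$ arbitrarily, so we turn to discrete time to ask what is optimal.

## 4 DISCRETE-TIME ANALYSIS

### 4.1 THE ONE-STEP LAW

The *geometric-mean surrogate* of a pair is the convex combination of $U$ and $W$ whose curvature is $\sqrt{\mu L}$:

$$M=\frac{\theta U+W}{1+\theta},\qquad \operatorname*{argmin}M=\frac{u+\theta w}{1+\theta}. \tag{4}$$

A *greedy point* of $\mathcal H$ is the minimizer (4) for an optimal pair. The *greedy method* repeatedly queries a greedy point and finally returns the center $v_{\mathcal H}$ of its history. It uses neither the order of the observations nor the remaining budget.

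**Lemma 4.1.** *Let $(U,W)$ be any pair, with radius $r$. Let $U',W'$ be the tangent models of a consistent function at the point (4). Mix $W$ and $W'$ with weights $\rho^2$ and $1-\rho^2$ to obtain $W^+$. The radius of $(U',W^+)$ satisfies*

$$r_+^2=\rho^2\big(r^2-D(U,W')/\nu\big)\le\rho^2r^2 .$$

We write $\mathcal H_{y,f}$ for $\mathcal H$ extended by the observation of $f$ at $y$. The following is our main result.

**Theorem 4.2** (One-Step Law). *Let $\mathcal H$ be any history with $k$ observations.*

*(a) If $y$ is a greedy point, then $R(\mathcal H_{y,f})\le\rho R(\mathcal H)$ for every consistent $f$.*

*(b) If $d\ge2k+1$, then for every $y$ some consistent $f$ has $R(\mathcal H_{y,f})\ge\rho R(\mathcal H)$.*

*(c) If $d\ge2k+1$, $R(\mathcal H)>0$ and $y$ is not a greedy point, then some consistent $f$ has $R(\mathcal H_{y,f})>\rho R(\mathcal H)$.*

The proofs are in Appendices A.4 and A.5. Iterating the theorem solves the problem for every budget.

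**Corollary 4.2.1** (Minimax Error from Any History). *Let $\mathcal H$ have $k$ observations, and let $d\ge2(k+N)$. Over deterministic methods that make $N$ further queries and return a point $\hat x$,*

$$\min_{\text{methods}}\ \sup_{f\text{ consistent}}\|\hat x-x^*\|=\Big(1-\frac1{\sqrt\kappa}\Big)^NR(\mathcal H). \tag{5}$$

*The greedy method attains this value. If $N\ge1$ and $R(\mathcal H)>0$, every method attaining it must query a greedy point next.*

**Remark 4.2.1** (Function Values). Every pair satisfies $f(u)-f^*\le a-b\le2\nu r^2$, by (2) and (3). In the setting of the corollary, the minimax objective gap therefore lies between $\frac\mu2\rho^{2N}R(\mathcal H)^2$ and $2\nu\rho^{2N}R(\mathcal H)^2$.

### 4.2 ACCELERATING QUERIES ARE MOMENTUM STEPS

We now consider queries that are good without being optimal. For a pair $(U,W)$, let $x$ minimize $U-W$ and put $g=\nabla U(x)=\nabla W(x)$. For the pair $(U_i,W_i)$ these are $x_i$ and $\nabla f(x_i)$.

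Write $R=R(\mathcal H)$ and $v=v_{\mathcal H}$. We call $y$ a *$\delta$-momentum step* if there are a pair and numbers $\bar m,\bar n$ such that

$$\big\|y-\big[x-\bar mg-\bar n(x-v)\big]\big\|\le\frac{4\mu\bar mR}{\sqrt\delta},\qquad 0<\bar m\le\frac1{L-\mu},\qquad |\bar n|\le\frac{8\mu\bar m}\delta, \tag{6}$$

and the upper model of the pair is nearly the best one at $v$:

$$\hat U(v)-\min_j\hat U_j(v)\le\frac{2\nu R^2}{\kappa\delta}. \tag{7}$$

The bracket in (6) is an Euler step of the first equation of (GM²-ODE), with $g$ in place of the gradient.

**Theorem 4.3** (Necessity of Momentum Steps). *Let $\mathcal H$ have $k$ observations, $d\ge2k+1$, and $8/\kappa\le\delta<1$. If $y$ is not a $\delta$-momentum step, then some consistent $f$ has $R(\mathcal H_{y,f})^2\ge(1-\delta)R(\mathcal H)^2$.*

**Corollary 4.3.1.** *Let $0<c\le1\le C$, $\kappa\ge64/c^2$, $d\ge2(k+N)$ and $R(\mathcal H)>0$. Suppose a deterministic method guarantees $\|\hat x-x^*\|\le C\rho^{cN}R(\mathcal H)$ after $N$ further queries. Then, on some consistent function, at least $cN/2-\sqrt\kappa\log C$ of its queries are $\delta$-momentum steps for the histories preceding them, where $\delta=1-\rho^c\ge c/\sqrt\kappa$.*

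See Appendices A.6 and A.7. For fixed $c$, these steps have $\bar n=\mathcal O(\kappa^{-1/2})$, and the error in (6) is $\mathcal O(\kappa^{-3/4})R$.

## 5 DISCUSSION AND COMPARISON

### 5.1 CONVERGENCE RATES OF THE CLASSICAL SURROGATES

Two other surrogates use all the information in a history: the pointwise supremum and the pointwise infimum of the consistent functions. Minimizing the first is the ideal majorization method. Minimizing the second is Kelley's method with the strongest possible cuts.

**Theorem 5.1** (Neither Envelope Accelerates).

*(a) On $f(x)=\frac\mu2\|x\|^2$, minimizing the supremum at each step gives $x_k=(1-1/\kappa)^kx_0$.*

*(b) Let $\kappa>8$ and $d\ge N+2$. There are $f\in\mathcal F$ and $x_0\ne x^*$ such that minimizing the infimum at each step gives*

$$\|x_k-x^*\|^2=\Big(1-\frac7{\kappa-1}\Big)^k\|x_0-x^*\|^2,\qquad 1\le k\le N .$$

*Moreover, the history at $x_0,\dots,x_{k-1}$ has radius at least $\|x_k-x^*\|/\sqrt2$.*

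The proof is in Appendix A.8. The last assertion shows that the queries themselves are uninformative.

Table 1: Surrogates and their factors per query for the distance to $x^*$.

| Surrogate | Method | Factor |
|---|---|---|
| Supremum of consistent functions | Majorization | As slow as $1-1/\kappa$ |
| Infimum of consistent functions | Tight Kelley | As slow as $(1-\frac7{\kappa-1})^{1/2}$, for $\kappa>8$ and large $d$ |
| (4), weight $\theta$ on the new lower model | NAG | At most $\rho^{1/2}$ (Nesterov, 2003) |
| (4), weight $1-\rho^2$ on the new lower model | TM | $\rho$ (Van Scoy et al., 2018) |
| (4), optimal pair | Greedy | $\rho$, minimax from every history for large $d$ |

### 5.2 RECOVERY OF ALGORITHMS

The semi-implicit Euler discretization in (RHR) is

$$\begin{aligned}x_{k+1}-x_k&=-m\sqrt s\,\nabla f(x_k)-n\sqrt s\,(x_{k+1}-v_k),\\ v_{k+1}-v_k&=-p\sqrt s\,\nabla f(x_{k+1})-q\sqrt s\,(v_k-x_{k+1}).\end{aligned} \tag{8}$$

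Take $s=1/L$, $m=\sqrt s$, $q=\sqrt\mu$ and $p=1/\sqrt\mu$. The second line becomes $v_{k+1}=\rho v_k+\theta w_{k+1}$.

**The NAG algorithm.** For $n=\sqrt\mu$, the first line becomes $x_{k+1}=(u_k+\theta v_k)/(1+\theta)$. If $v_0=w_0$, then $v_k$ is the center of a mixture of lower models. So NAG minimizes the surrogate (4), although generally not for an optimal pair.

**The TM algorithm.** Iterate Lemma 4.1 and let $v_k$ be the center of the current pair. Substituting $w=2v_k-u_k$ gives

$$x_{k+1}=\frac{\rho u_k+2\theta v_k}{1+\theta},\qquad v_{k+1}=\rho v_k+\theta w_{k+1}.$$

This is (8) with $n=2\sqrt\mu/\rho$, which is TM. Starting from $v_0=(u_0+w_0)/2$, we obtain

$$\|v_N-x^*\|\le\frac{L-\mu}{2\mu L}\,\rho^N\,\|\nabla f(x_0)\| .$$

For $d\ge2N+2$, the right side equals the value (5) of the one-point history. Given its first observation, this constant-parameter method is thus exactly minimax optimal after $N$ further queries.

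The greedy method also exploits favorable answers. On $\frac L2\|x\|^2$, its first two observations have the same upper model and have lower centers on opposite sides of $0$. A suitable mixture then has radius zero.

## 6 CONCLUSION AND FUTURE DIRECTIONS

For high-dimensional smooth strongly convex problems, the best deterministic strategy for locating the minimizer is to reduce the current uncertainty as much as possible at each step. Its queries minimize quadratic surrogates of curvature $\sqrt{\mu L}$. The uncertainty is a Lyapunov function, and the variable $V$ of the TM model is the center of a ball known to contain the solution.

Our lower bounds concern deterministic methods in a dimension that grows with the number of queries. We determine the objective gap only within a factor $4\nu/\mu$, and we do not treat prior information such as a bound on $\|x_0-x^*\|$. Whether greedy queries remain optimal in those settings, or with noisy oracles, is left open.

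## A PROOFS

Multiplying $f$, $\mu$ and $L$ by one constant changes no center or radius. Except in A.3, we therefore assume $\nu=2$. The models $U',W'$ of an observation at $y$ satisfy

$$u'=(1-\theta^2)y+\theta^2w',\qquad D(U',W')=0. \tag{9}$$

Expanding (2) and using $D(U',W')=0$ gives, for any models $U,W$,

$$D(U',W)+D(U,W')=D(U,W)+2\langle u'-u,\,w-w'\rangle. \tag{10}$$

### A.1 AN INTERPOLATION LEMMA

**Lemma A.1.** *For a finite nonempty family $\mathcal W$ of lower models, let*

$$\Phi=\max_{W\in\mathcal W}\hat W,\qquad F_{\mathcal W}(x)=\min_u\big\{\Phi(u)+\tfrac L2\|x-u\|^2\big\}.$$

*(i) $F_{\mathcal W}\in\mathcal F$, and it has the same minimizer as $\Phi$.*

*(ii) $F_{\mathcal W}\ge W$ for all $W\in\mathcal W$. If $D(U,W)\ge0$ for all $W\in\mathcal W$, then $F_{\mathcal W}\le U$.*

*(iii) The tangent models $U',W'$ of $F_{\mathcal W}$ at any point satisfy $a'=\Phi(u')$, and $W'$ is a mixture of $\mathcal W$.*

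*Proof.* Write $F=F_{\mathcal W}$. It is a Moreau envelope of the $\nu$-strongly convex function $\Phi$, so the two share their minimizer. The conjugate of $F$ is $\Phi^*+\frac1{2L}\|\cdot\|^2$. This is $1/L$-strongly convex and smooth with constant $1/\nu+1/L=1/\mu$, which proves (i).

The Moreau envelope of $\hat W$ is $W$, so $F\ge W$. By (2), the hypothesis on $U$ says $\Phi(u)\le a$, so $F\le U$. This proves (ii).

At a point $y$, the minimum defining $F$ is attained at $u'$, so $a'=\Phi(u')$. Also $\nu(u'-w')=\nabla F(y)\in\partial\Phi(u')$. Hence $w'$ is the center of a mixture $W''$ of models active at $u'$. Finally $\hat W''(u')=a'=\hat W'(u')$, so $W''=W'$. ∎

Suppose that $\mathcal W$ contains the lower models of a list of observations, and that $D(U_j,W)\ge0$ for each observation $j$ and each $W\in\mathcal W$. Then $W_j\le F_{\mathcal W}\le U_j$. Both bounds have the same value and gradient at $x_j$, so $F_{\mathcal W}$ produces these observations.

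### A.2 PROOF OF THEOREM 3.1

(a) Let $f$ be consistent, with tangent models $U_x,W_x$ at $x$. We have $D(U_j,W_x)\ge0$ and $D(U_x,W_i)\ge0$, and these inequalities pass to mixtures. Thus $U(x)\ge W_x(x)=f(x)$, and likewise $W(x)\le f(x)$. At $x=x^*$, formula (2) turns the same inequalities into $\hat W_i(x^*)\le f^*\le\hat U_j(x^*)$. So $\Delta(x^*)\ge0$.

Conversely, suppose $\Delta(x)\ge0$. Add to the $W_i$ the lower model $W_\circ$ with center $x$ and minimum value $b_\circ=\max_i\hat W_i(x)$. Then $D(U_j,W_\circ)=\hat U_j(x)-b_\circ\ge0$, so $F_{\mathcal W}$ is consistent. Its minimizer is $x$, because $\Phi\ge\hat W_\circ\ge b_\circ=\Phi(x)$. The inclusion in the ball follows from (3) and $\Delta\le\hat U-\hat W$.

(b) $\Delta$ is strongly concave, so it has a unique maximizer $v_{\mathcal H}$. The optimality condition provides mixtures of active models with $\nabla(\hat U-\hat W)(v_{\mathcal H})=0$, that is, with center $v_{\mathcal H}$. For any pair,

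$$\nu r^2\ge(\hat U-\hat W)(v_{\mathcal H})\ge\Delta(v_{\mathcal H}).$$

The first inequality is tight exactly when the center is $v_{\mathcal H}$. The second is tight exactly when only active models are mixed.

(c) The affine hull of the $2k$ model centers contains $v_{\mathcal H}$ and has dimension less than $2k$. For a unit vector $e$ normal to it, $\Delta(v_{\mathcal H}+te)=\nu(R^2-t^2)$. Apply (a). ∎

### A.3 PROOF OF PROPOSITION 3.2

Write $g=\nabla f(X_t)$. Both $w_t$ and $2V_t-X_t$ solve $\dot w=2q(X-g/\mu-w)$ with the same initial value, so they coincide. Put $z=X-w$ and $D=f(X)-W^t(X)$. Then

$$\dot X=-qz,\qquad \dot z=-3qz+2qg/\mu,\qquad \dot D=-2qD-q\langle g-\mu z,z\rangle .$$

It follows that $\frac{d}{dt}\big(D+\frac\mu4\|z\|^2\big)=-2q\big(D+\frac\mu4\|z\|^2\big)$, so $r_t=e^{-qt}r_0$. Since $W^t$ is an average of minorants of $f$,

$$W^t(x^*)\le f^*\le f(X_t)-\tfrac\mu2\|X_t-x^*\|^2 .$$

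Identity (3) with $\nu=\mu$ now gives $\|V_t-x^*\|\le r_t$. ∎

### A.4 PROOF OF LEMMA 4.1

Place the origin at the query. Then $u=-\theta w$ and $u'=\theta^2w'$, so

$$u'-w^+=-\rho(\rho w+2\theta w'),\qquad D(U',W^+)=\rho^2D(U',W).$$

By (3) and (10),

$$\frac{2r_+^2}{\rho^2}=D(U,W)-D(U,W')+2\langle\theta w+\theta^2w',\,w-w'\rangle+\tfrac12\|\rho w+2\theta w'\|^2 .$$

In the last two terms, everything involving $w'$ cancels. What remains is

$$\big(2\theta+\tfrac12\rho^2\big)\|w\|^2=\tfrac12(1+\theta)^2\|w\|^2=\tfrac12\|u-w\|^2 .$$

Thus $2r_+^2=\rho^2\big(2r^2-D(U,W')\big)$. Finally $D(U,W')\ge0$, because $W'\le f\le U$. ∎

### A.5 PROOF OF THEOREM 4.2

Part (a) is Lemma 4.1 applied to an optimal pair. For the other parts we may assume $R=R(\mathcal H)>0$.

**Normalization.** Translate the variable and add a constant to the function values so that

$$v_{\mathcal H}=0,\qquad \max_i\hat W_i(0)=0,\qquad \min_j\hat U_j(0)=2R^2. \tag{11}$$

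Let $E$ be the span of $y$ and all model centers. The affine hull of the centers contains $0$, so $\dim E\le2k$. Choose a unit vector $e\perp E$.

**The hard function.** For small $h\in E$, define

$$\Gamma=\Gamma(h)=\min_j\big\{\tfrac12\hat U_j(0)+\langle u_j,h\rangle\big\},\qquad w_\circ=h+\sqrt{\Gamma/\theta}\;e,\qquad z=\sqrt{\theta\Gamma}\;e .$$

Here $\Gamma(0)=R^2>0$. Let $W_\circ$ be the lower model with $\hat W_\circ(x)=2\Gamma-2\langle w_\circ,x\rangle+\|x\|^2$. By (2),

$$D(U_j,W_\circ)=\hat U_j(0)+2\langle u_j,h\rangle-2\Gamma\ge0 .$$

So $f=F_{\mathcal W}$ is consistent, where $\mathcal W$ consists of $W_\circ$ and the $W_i$. Let $U',W'$ be its models at $y$, and let $\Delta'$ be the function of Theorem 3.1 for $\mathcal H_{y,f}$.

**Evaluation at $z$.** We have $\max_i\hat W_i(z)=\hat W_\circ(z)=\theta\Gamma$. By Lemma A.1(iii), $\hat W'(z)\le\theta\Gamma$ as well. The old upper models satisfy $\hat U_j(z)\ge2R^2-\theta\Gamma$. The new one satisfies

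$$\hat U'(z)=\Phi(u')-\|u'-z\|^2\ge\hat W_\circ(u')-\|u'-z\|^2=2\Gamma-\theta\Gamma-2\langle u',w_\circ-z\rangle .$$

To bound the last term, note that $\langle w_\circ,w_\circ-z\rangle=\|h\|^2+\rho\Gamma/\theta$. For small $h$, each $\langle w_i,w_\circ-z\rangle=\langle w_i,h\rangle$ is strictly smaller. Since $w'$ is a convex combination of $w_\circ$ and the $w_i$, relation (9) gives

$$\langle u',w_\circ-z\rangle\le(1-\theta^2)\langle y,h\rangle+\theta^2\|h\|^2+\theta\rho\Gamma, \tag{12}$$

with equality only if $W'=W_\circ$. Combining these bounds,

$$R(\mathcal H_{y,f})^2\ge\tfrac12\Delta'(z)\ge\min\{R^2-\theta\Gamma(h),\ \psi(h)\}, \tag{13}$$

where $\psi(h)=\rho^2\Gamma(h)-(1-\theta^2)\langle y,h\rangle-\theta^2\|h\|^2$. At $h=0$ the two entries are $\rho R^2$ and $\rho^2R^2$. This proves (b).

**The equality case.** Suppose $R(\mathcal H_{y,f})\le\rho R$ for every consistent $f$. We show that $y$ is greedy.

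For small $h$, the first entry of the minimum in (13) exceeds $\rho^2R^2$. Hence $\psi(h)\le\rho^2R^2=\psi(0)$. The optimality condition for the concave function $\psi$ on $E$ gives

$$(1-\theta^2)y=\rho^2u, \tag{14}$$

where $u$ is the center of a mixture of the $U_j$ active at $0$.

Now take $h=0$. Equality holds throughout (13), so $z$ maximizes $\Delta'$. The old upper models give a strictly larger value there, so $U'$ is the only active upper model at $z$. Equality then holds in (12), so $W'=W_\circ$. The active lower models at $z$ are $W_\circ$ and the $W_i$ active at $0$. Theorem 3.1(b) therefore gives

$$2z=u'+\lambda w_\circ+(1-\lambda)w,$$

where $\lambda\in[0,1]$ and $w$ is the center of a mixture of those $W_i$. Substitute $u'=(1-\theta^2)y+\theta^2w_\circ$. The component along $e$ gives $2\theta=\theta^2+\lambda$, that is, $1-\lambda=\rho^2$. The component in $E$ then gives

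$$(1-\theta^2)y=-\rho^2w. \tag{15}$$

By (14) and (15), $u+w=0$. The two mixtures thus form an optimal pair, by Theorem 3.1(b). Finally $y=\rho u/(1+\theta)=(u+\theta w)/(1+\theta)$, which proves (c). ∎

### A.6 PROOF OF THEOREM 4.3

Assume that every consistent $f$ has $R(\mathcal H_{y,f})^2<(1-\delta)R^2$. In particular $R>0$. We show that $y$ is a $\delta$-momentum step.

Use the normalization (11) and the vector $e$ from A.5, and put $z=\sqrt\delta Re$. Let $U_\circ$ and $W_\circ$ be the models centered at $z$ with minimum values $\delta R^2$ and $(2-\delta)R^2$, respectively. For any pair $(U,W)$ of the history,

$$D(U,W_\circ)=\hat U(0)-2R^2=:\sigma\ge0,\qquad D(U_\circ,W)=-\hat W(0)\ge0 .$$

Also $D(U_\circ,W_\circ)=-2(1-\delta)R^2$. Let $\mathcal U$ and $\mathcal W$ be the upper and lower models of the history, enlarged by $U_\circ$ and $W_\circ$.

**No answer is compatible with the enlarged families.** Suppose some value and gradient at $y$ gave models with $D(U',\cdot)\ge0$ on $\mathcal W$ and $D(\cdot,W')\ge0$ on $\mathcal U$. By A.1, a consistent function would produce this observation. By (2), every upper model of the extended history would have $\hat U(z)\ge(2-\delta)R^2$, and every lower model would have $\hat W(z)\le\delta R^2$. Its squared radius would then be at least $(1-\delta)R^2$, contrary to assumption.

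Changing the value at $y$ shifts $D(U',\cdot)$ and $D(\cdot,W')$ by opposite amounts. So, for every choice of gradient,

$$\min_{\tilde U,\tilde W}\big\{D(U',\tilde W)+D(\tilde U,W')\big\}<0,$$

where $\tilde U$ and $\tilde W$ range over mixtures of $\mathcal U$ and $\mathcal W$.

**Duality.** The expression in braces is affine in the mixing weights. By (9) and (10), it is strongly concave in $w'$, with maximum

$$D(\tilde U,\tilde W)+\frac1{2\theta^2}\big\|(1-\theta^2)y-\tilde u+\theta^2\tilde w\big\|^2. \tag{16}$$

Its minimum over the weights is also strongly concave in $w'$, so that minimum attains its maximum, which is negative. By the minimax theorem, (16) is negative for some $\tilde U,\tilde W$.

Let $\beta$ be the weight of $U_\circ$ in $\tilde U$, and $\alpha$ the weight of $W_\circ$ in $\tilde W$. Let $(U,W)$ be the pair formed by the remaining weights, chosen arbitrarily where those weights vanish. Put

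$$\zeta=(1-\theta^2)y-(1-\beta)u+\theta^2(1-\alpha)w .$$

The squared norm in (16) equals $\|\zeta\|^2+\delta R^2(\beta-\theta^2\alpha)^2$. Moreover,

$$D(\tilde U,\tilde W)\ge\alpha(1-\beta)\sigma-2\alpha\beta(1-\delta)R^2 .$$

Negativity of (16) therefore implies

$$\|\zeta\|^2+2\theta^2\alpha(1-\beta)\sigma<R^2\big[4\theta^2\alpha\beta-\delta(\beta+\theta^2\alpha)^2\big]\le R^2\beta(4\theta^2\alpha-\delta\beta)\le\frac{4\theta^4\alpha^2R^2}\delta. \tag{17}$$

**Reading off the step.** The left side of (17) is nonnegative, so $0<\beta<4\theta^2\alpha/\delta\le\alpha/2$. Then (17) gives $\sigma\le4\theta^2R^2/\delta$, which is (7), and $\|\zeta\|\le2\theta^2\alpha R/\sqrt\delta$. Substituting $u=x-g/L$ and $w=x-g/\mu$ gives

$$\frac\zeta{1-\theta^2}=y-[x-\bar mg-\bar nx],\qquad \bar m=\frac{\alpha-\beta}{L-\mu},\qquad \bar n=\frac{\beta-\theta^2\alpha}{1-\theta^2}.$$

Since $0<\beta<\alpha/2$, we have $0<\bar m\le1/(L-\mu)$ and $\theta^2\alpha/(1-\theta^2)\le2\mu\bar m$. Together with $|\beta-\theta^2\alpha|\le4\theta^2\alpha/\delta$ and the bound on $\zeta$, this yields (6). ∎

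### A.7 PROOFS OF COROLLARIES 4.2.1 AND 4.3.1

The upper bound in (5) follows from Theorems 4.2(a) and 3.1. For the lower bound, answer each query as in Theorem 4.2(b). The final history has $k+N$ observations and radius at least $\rho^NR(\mathcal H)$. By Theorem 3.1(c), two functions consistent with it have minimizers at distance twice that radius. A deterministic method behaves identically on both, so its error on one of them is at least the radius. If $R(\mathcal H)>0$ and the first query is not greedy, Theorem 4.2(c) makes this bound strictly larger than (5).

For Corollary 4.3.1, concavity of $t\mapsto t^c$ gives $\delta\ge c\theta\ge8/\kappa$. Answer the $\delta$-momentum steps as in Theorem 4.2(b), and all other queries as in Theorem 4.3. If there are $J$ momentum steps, the same argument gives an error of at least

$$\rho^J(1-\delta)^{(N-J)/2}R(\mathcal H)\ge\rho^{J+cN/2}R(\mathcal H).$$

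Comparing with the guarantee and using $\log(1/\rho)\ge\theta$ gives $J\ge cN/2-\sqrt\kappa\log C$. ∎

### A.8 PROOF OF THEOREM 5.1

(a) Suppose $x_j=(1-\theta^2)^jx_0$ for $j\le k$. Then $u_j=(1-\theta^2)x_j$ and $a_j=\|u_j\|^2$. Let $W_\circ$ be the lower model with center $u_k$ and minimum value $a_k$. It satisfies $D(U_j,W_\circ)=2\langle u_k,u_j-u_k\rangle\ge0$. By A.1, some consistent function lies above $W_\circ$. The supremum thus lies between $W_\circ$ and $U_k$, so its unique minimizer is $u_k$.

(b) If $f$ is consistent, Lemma A.1(ii) applied to its tangent upper models gives $F_{\{W_i\}}\le f$. Since $F_{\{W_i\}}$ is itself consistent, it is the infimum. The method therefore minimizes $\max_i\hat W_i$.

**The vectors.** Put $T=(\kappa-1)/7>1$ and $\gamma=1-1/T$. Choose mutually orthogonal vectors $u_0,\xi_1,\dots,\xi_N,x_{N+1}$ with

$$\|\xi_k\|^2=\gamma^k,\qquad \|x_{N+1}\|^2=T\gamma^{N+1},\qquad \|u_0\|^2=T\big[(1-\theta^2)^2-\theta^4\gamma\big].$$

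Note that $\|u_0\|^2\ge T(1-2\theta^2)\ge T\gamma$. Set $\xi_0=0$, and for $1\le k\le N$ define

$$x_k=x_{k+1}+\xi_k,\qquad w_k=x_k-2T\xi_k+(T-1)\xi_{k-1},\qquad u_k=(1-\theta^2)x_k+\theta^2w_k .$$

Finally let $w_0=x_1$, $w_\infty=0$ and $x_0=(u_0-\theta^2w_0)/(1-\theta^2)$. Then $\|x_k\|^2=T\gamma^k$ for $0\le k\le N+1$. For $1\le j\le N$, orthogonality gives

$$\langle x_j,w_i\rangle=\begin{cases}T\gamma^j,&i<j,\\-T\gamma^j,&i=j,\\0,&i>j.\end{cases} \tag{18}$$

Writing $w_j=x_{j+1}-(2T-1)\xi_j+(T-1)\xi_{j-1}$, we also obtain

$$\|w_j\|^2\le5T^2\gamma^j,\qquad \langle w_{j-1},w_j\rangle\ge-2T^2\gamma^j,\qquad \langle w_i,w_j\rangle=0\ \text{ for }|i-j|\ge2 .$$

Consequently, for every $i\in\{0,\dots,N,\infty\}$,

$$\langle u_j,w_i-w_j\rangle\ge\big[(1-\theta^2)T-7\theta^2T^2\big]\gamma^j=0. \tag{19}$$

For $j=0$, the left side vanishes by orthogonality.

**The function.** Let $\mathcal W$ consist of the models with $\hat W_i(x)=\|x\|^2-2\langle w_i,x\rangle$, for $i\in\{0,\dots,N,\infty\}$, and let $f=F_{\mathcal W}$. Since $\Phi(x)\ge\|x\|^2$ and $\Phi(0)=0$, we have $x^*=0$.

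For $0\le j\le N$, let $U_j$ have center $u_j$ and minimum value $\hat W_j(u_j)$. It touches $W_j$ at $x_j$. By (19), $D(U_j,W_i)=2\langle u_j,w_i-w_j\rangle\ge0$ for all $i$. By A.1, the tangent models of $f$ at $x_j$ are $U_j$ and $W_j$.

**The iterates.** Put $z_k=x_k-\xi_{k-1}$. Direct substitution gives

$$z_1=x_1=w_0,\qquad z_{k+1}=\gamma z_k+(1-\gamma)w_k,\qquad x_{k+1}=\tfrac12(x_k+z_{k+1}).$$

By induction, $x_k$ lies in the convex hull of $w_0,\dots,w_{k-1}$. Hence

$$\max_{i<k}\hat W_i(x)\ge\|x\|^2-2\langle x_k,x\rangle,$$

with equality at $x=x_k$ by (18). So the method queries $x_k$ after $x_0,\dots,x_{k-1}$, which proves the stated rate.

**The radius.** The vector $x_k/\|x_k\|^2+u_0/\|u_0\|^2$ has inner product $1$ with every $u_j$ and $w_j$ for $j<k$. It therefore has inner product $1$ with the center $v$ of that history. Its norm is at most $\sqrt2/\|x_k\|$. By Theorem 3.1, the radius is at least $\|v-x^*\|=\|v\|\ge\|x_k\|/\sqrt2$. ∎
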